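\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Path-Loss Dichotomy for Base Station Location Games\\
with Station-Specific Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Base stations along a road compete for the power received from uniformly
distributed mobiles, each of which joins the nearest station. A pure Nash
equilibrium is known to exist when the order of the stations is imposed. This
paper determines what remains of that guarantee when each station chooses from
its own finite set of sites, the sets being disjoint but possibly interleaved.
We treat all nonzero bounded nonincreasing attenuation laws $f$, and all smooth
laws with $f'<0$ for which $rf(r)$ has a finite or infinite limit at $0$. Within
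this class, an equilibrium exists for every choice of sites on a ring road if and
only if $f$ is constant up to some range and zero beyond it, or $1/f(r)$ has the
form $Ar+Br^2$ or $A\sinh\lambda r+B(\cosh\lambda r-1)$. For every other law in
the class, including the usual path loss with any positive antenna height,
deciding existence is NP-hard, on a ring or a segment, with at most two sites per
station. At zero height, $\alpha=2$ is the only path-loss exponent $\alpha\ge2$
that guarantees an equilibrium on a ring. On a segment, no law in the class
guarantees one.
\end{abstract}

\section{Introduction}

An operator who deploys a base station (BS) can rarely put it at an arbitrary
point. It has access to a few masts or rooftops, and its competitors have access
to others. The value of a site depends on where the competitors settle, since
mobile terminals (MTs) join the nearest BS. It also depends on the attenuation of
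the channel, since distant MTs bring little power. One would like to know for
which channels such a competition always has a stable outcome.

Location games go back to Hotelling~\cite{Hot}, and Altman et al.~\cite{AKSS}
studied a wireless version with two BSs. M\'eriaux, Lasaulce and
Kieffer~\cite{MLK} consider $K$ BSs on a segment. They establish existence and
uniqueness of a Nash equilibrium (NE) when positions are continuous and the order
of the BSs is prescribed. Their learning algorithm gives each BS its own finite
set of sites, and their conclusion proposes the discrete problem and its link
with Voronoi games for further study. Cohen and Peleg~\cite{CP} analyze utilities
of the same form, with continuous positions and no prescribed order.

The closest discrete results have no attenuation. D\"urr and Nguyen~\cite{DT}
show that deciding existence is NP-hard for Voronoi games on general graphs, and
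that best responses converge on a cycle if players occupy distinct vertices.
Boppana, Hod, Mitzenmacher and Morgan~\cite{BHMM} give each player its own sites
on a circle. They show that a pure NE always exists if a player receives the
length of its Voronoi cell, and that the question is NP-hard if it receives the
arc on its clockwise side instead. Here the association stays nearest-neighbor
and the attenuation law varies. The contributions are the following, for the
admissible laws of Definition~\ref{def:adm}, which include all bounded ones.

\begin{itemize}
\item On a ring, we find all admissible laws that guarantee a pure NE: the step
laws and one explicit three-parameter family with its limiting cases. For these
laws every sequence of profitable moves is finite (Sec.~\ref{sec:exi}).

\item For every other admissible law, a pure NE may fail to exist and deciding
whether it does is NP-hard, with at most two sites per BS
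(Sec.~\ref{sec:hard}). This covers the channel of~\cite{MLK} for every exponent
$\alpha\ge2$ and every positive height. Its existence theorem thus extends to
ordered site sets, but not to interleaved ones.

\item On a segment, no admissible law guarantees a pure NE
(Sec.~\ref{sec:seg}).

\item When sites are far apart compared with the antenna height, free-space
propagation is singled out. On a ring, nearly exact equilibria exist for
$\alpha=2$, whereas a fixed approximation gap remains for each $\alpha>2$
(Sec.~\ref{sec:low}).
\end{itemize}

The classification is in the spirit of the theorem of Harks and Klimm~\cite{HK}
on the cost functions that guarantee equilibria in weighted congestion games. Its
positive half uses ordinal potentials~\cite{MS}. They come from an identity of
the type ``Cauchy difference equals quasisum'', a functional equation studied by
J\'arai, Maksa and P\'ales~\cite{JMP}. That equation alone cannot give the
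negative half, because a class of games may always have equilibria without
having potentials~\cite{Mil}. The main step here is to show that every other
admissible law lets one BS control another with little effect in return.

Section~\ref{sec:model} sets up the game and Section~\ref{sec:nash} proves the
classification. Section~\ref{sec:comp} compares roads and exponents, and
Section~\ref{sec:concl} lists open questions. The lemmas are proved in the
appendix.

\section{Model}
\label{sec:model}

MTs have unit density on a road, which is either a ring of length $L$ or the
segment $[0,L]$. An \emph{attenuation law} is a nonincreasing function
$f:(0,\infty)\to[0,\infty)$ that is not identically zero. The law used
in~\cite{MLK}, for antennas of height $\varepsilon$, is
\[
f_{\alpha,\varepsilon}(r)=(r^2+\varepsilon^2)^{-\alpha/2},\qquad \alpha\ge2 .
\]

\subsection{Base station utility}

As in~\cite{MLK}, the utility of a BS at $x$ is the integral of $f(|z-x|)$ over
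the points $z$ that it serves. Put $h(g)=\frac12f(g/2)$ and let $G$ be a
primitive of $h$. It is continuous, concave and nondecreasing on $(0,\infty)$. If
the gaps between a BS and its two neighbors are $a$ and $b$, its utility is, up
to an additive constant,
\begin{equation}
u(a,b)=G(a)+G(b).
\label{eq:u}
\end{equation}
On a segment, an outermost BS at distance $d$ from the end of the road has gap
$2d$ on that side.

Formula~\eqref{eq:u} also makes sense if $f$ is not integrable at $0$. It then
compares the powers received from outside a small fixed radius. This includes
$f_{\alpha,0}(r)=r^{-\alpha}$, the low-antenna approximation of~\cite{MLK}.

\subsection{Classes of attenuation laws}

\begin{definition}
\label{def:adm}
A law $f$ is \emph{mild} if $\liminf_{r\to0}rf(r)=0$. It is \emph{singular} if it
is $C^\infty$, $f'<0$, and $rf(r)$ has a limit in $(0,\infty]$ as $r\to0$. It is
\emph{admissible} if it is mild or singular.
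\end{definition}

Every bounded law is mild, whether or not it is continuous.

\begin{definition}
A law $f$ is a \emph{step law} if, for some $R\in(0,\infty]$, it is constant on
$(0,R)$ and zero on $(R,\infty)$. It is \emph{exceptional} if it is a step law or
if, for some constants $A$, $B$ and $\lambda>0$,
\begin{equation}
\frac1{f(r)}=Ar+Br^2
\qquad\text{or}\qquad
\frac1{f(r)}=A\sinh\lambda r+B(\cosh\lambda r-1).
\label{eq:exc}
\end{equation}
\end{definition}

Examples of~\eqref{eq:exc} are $1/r$, $1/r^2$ and $1/\sinh^2r$. A law $f$ has the
form~\eqref{eq:exc} exactly when $h$ does. All the laws $f_{\alpha,\varepsilon}$
with $\alpha\ge2$ and $\varepsilon\ge0$ are admissible, and only $f_{2,0}$ is
exceptional.

\subsection{Definition of the game}

\begin{definition}
A \emph{site game} consists of a road, $K\ge2$ BSs, and pairwise disjoint
nonempty finite sets $\mathcal A_1,\dots,\mathcal A_K$ of interior points of the
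road. BS $k$ chooses $x_k\in\mathcal A_k$ and receives the
utility~\eqref{eq:u}. A BS is \emph{fixed} if it has one site and \emph{movable}
otherwise.
\end{definition}

Disjointness prevents two BSs from being superimposed, which is also excluded
in~\cite{MLK}. All equilibria in this paper are pure.

\section{Nash equilibrium analysis}
\label{sec:nash}

\subsection{Existence}
\label{sec:exi}

Suppose first that the site sets are ordered on the segment, so that
$x_1<\dots<x_K$ in every profile. For any law, a unilateral move changes
\[
G(2x_1)+\sum_{k<K}G(x_{k+1}-x_k)+G(2(L-x_K))
\]
by exactly the change in the mover's utility. A maximizer of this sum is an NE,
and dynamic programming finds one.

This argument fails for interleaved sites, because a BS that changes its rank
merges two gaps and splits a third. The laws~\eqref{eq:exc} have an identity that
accounts for such moves.

\begin{lemma}
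\label{lem:pot}
If $f$ has the form~\eqref{eq:exc}, there are a function $\varphi$ and a strictly
increasing function $\Psi$ such that
\[
\varphi(a)+\varphi(b)-\varphi(a+b)=\Psi(u(a,b))\qquad\text{for all }a,b>0 .
\]
\end{lemma}

Appendix~\ref{app:pot} contains the proof.

\begin{theorem}
\label{th:exi}
If $f$ is exceptional, then in every site game on a ring, every sequence of
strictly profitable unilateral moves is finite. In particular an NE exists.
\end{theorem}

\begin{proof}
Suppose that $f$ has the form~\eqref{eq:exc}, and let $\Phi$ be the sum of
$\varphi$ over all gaps. Remove the moving BS. Reinserting it at a site with gaps
$a,b$ adds $\Psi(u(a,b))$ to $\Phi$. Every profitable move therefore increases
$\Phi$, and there are finitely many profiles.

For a step law we may take $G(g)=\min(g,2R)$. Let $\Phi$ be the sum of $G$ over
all gaps. Inserting a BS adds
\[
G(a)+G(b)-G(a+b)=\max\{u(a,b)-2R,\,0\}.
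\]
Consider a profitable move from gaps $(a,b)$ to gaps $(a',b')$. If
$u(a',b')>2R$, then $\Phi$ increases. Otherwise $\Phi$ is unchanged and
$a+b<a'+b'$, and we use the lexicographic argument of~\cite{DT,BHMM}. The gaps
$a,b,a'+b'$ are replaced by $a+b,a',b'$, all of which are shorter than $a'+b'$.
The list of gaps, sorted in decreasing order, thus decreases lexicographically.
No profile can recur.
\end{proof}

For $f_{2,0}$ one can take $\varphi=\ln$. A BS minimizes $1/a+1/b=(a+b)/(ab)$,
so every profitable move increases the product of all the gaps.

\subsection{A game without equilibrium}

Take $\alpha=2$ and $\varepsilon=50$, so that $50\,G(g)=\arctan(g/100)$. On a
ring of length $811$, put fixed BSs at $0$, $200$, $380$ and $614$, and add the
four movable BSs below. The decision of each depends only on whether one site,
its trigger, is occupied. The table bounds $50u$ over all choices of the other
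BSs.

\begin{center}
\begin{tabular}{c|ccc|cc|c}
 & first & second & & \multicolumn{2}{c|}{$50u$ at first site} & $50u$ at\\
BS & site & site & trigger & trigger occupied & trigger free & second site\\
\hline
1 & 100 & 714 & 195 & $\le1.546$ & $\ge1.565$ & $[1.555,1.556]$\\
2 & 1   & 203 & 100 & $\le0.791$ & $\ge1.094$ & $[0.849,1.087]$\\
3 & 310 & 415 & 203 & $\le1.430$ & $\ge1.443$ & $[1.432,1.442]$\\
4 & 381 & 195 & 415 & $\le0.338$ & $\ge1.175$ & $[0.809,1.147]$
\end{tabular}
\end{center}

In an NE, each BS uses its second site exactly when its trigger is occupied. If
BS~1 uses its first site, then BSs 2, 3, 4 and 1 are in turn forced to their
second sites. If it uses its second site, they are in turn forced to their first
sites. Both cases are contradictory, so there is no NE.

\subsection{Hardness for the other laws}
\label{sec:hard}

We now turn the example into a general construction. A \emph{cell} is the stretch
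of road between two consecutive fixed BSs. The utility of a movable BS depends
only on which sites of its current cell are occupied.

A cell of \emph{shape} $(a,b)$ has a \emph{central site} at distances $a$ and $b$
from its two ends. It may also have a \emph{side site} at a small distance $c$,
the \emph{offset}, from the $b$-end. Occupying the side site lowers the utility of
the central site by the \emph{effect}
\[
e=G(b)-G(b-c).
\]

A \emph{wire} consists of cells $C_0,\dots,C_{2n+1}$, with $n\ge1$, each having a
side site. We write $(a_j,b_j)$, $c_j$ and $e_j$ for their shapes, offsets and
effects. The cells $C_0$ and $C_{2n+1}$ have the same shape $(p,p)$, and their
central sites belong to BSs outside the wire. The other sites belong to two kinds
of BS. The wire \emph{works} if they have the following preferences, whatever
the remaining BSs do.
\begin{itemize}
\item \emph{Messenger} $i$, for $0\le i\le n$, owns the side sites of $C_{2i}$
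and $C_{2i+1}$. It strictly prefers $C_{2i+1}$ if the central site of $C_{2i}$ is
occupied, and strictly prefers $C_{2i}$ otherwise.
\item \emph{Repeater} $i$, for $1\le i\le n$, owns the central sites of
$C_{2i-1}$ and $C_{2i}$. It strictly prefers $C_{2i}$ if the side site of
$C_{2i-1}$ is occupied, and strictly prefers $C_{2i-1}$ otherwise.
\end{itemize}
In an NE, the last side site of a working wire is occupied exactly when its first
central site is. The \emph{gain} of the wire is $e_{2n+1}/e_0$. It compares the
influence of the wire on the receiving BS with its influence on the sending BS.

\begin{lemma}
\label{lem:wire}
Let $f$ be admissible and not exceptional. There are $p>\delta>0$, with $G$
strictly increasing on $(0,2p]$, and working wires of gain greater than $2$ with
end shape $(p,p)$ and arbitrarily small offsets. They still work if the gaps
$a_0$ and $a_{2n+1}$ vary in $[p-\delta,p]$, in a way that may depend on the
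choices of other BSs.
\end{lemma}

Appendix~\ref{app:wire} contains the proof. Such wires suffice to encode Boolean
formulas.

\begin{theorem}
\label{th:hard}
Fix an admissible law $f$ that is not exceptional. On a ring, and likewise on a
segment, some site games with at most two sites per BS have no NE. Moreover,
there is $\gamma>0$, depending only on $f$, such that among these games it is
NP-hard to distinguish
\begin{itemize}
\item those that have a strict NE, from
\item those in which every profile lets some BS gain at least $\gamma$.
\end{itemize}
The sites can be taken on a uniform grid whose mesh depends only on $f$.
\end{theorem}

\begin{proof}
Take a wire from Lemma~\ref{lem:wire} with offsets below $\delta$. Put $e=e_0$
and $E=e_{2n+1}$, so that $E>2e$, and put $v=2G(p)$.

\emph{Gates.} A gate is a BS that owns the central sites of two cells of shape
$(p,p)$, called cell~0 and cell~1. Each end of these cells can carry one side
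site. An \emph{input} is the last side site of a copy of the wire, and an
\emph{output} is the first side site of a copy. We use two kinds of gate.
\begin{itemize}
\item An OR gate has two inputs in cell~0 and one output in cell~1.
\item A SPLIT gate has one input and one output in cell~0, and one output in
cell~1.
\end{itemize}
Unused outputs are omitted. In both kinds, shorten the gap at the unused end of
cell~1 so that the utility of its central site drops by $E/2$. This shortening is
less than $c_{2n+1}$. Seen from any wire, the opposite gap in a gate cell
therefore stays in $[p-\delta,p]$, and all wires work.

The gate's utility in cell~1 lies in $[v-E/2-e,\,v-E/2]$. In cell~0 it is at most
$v-E$ if some input is occupied, and at least $v-e$ otherwise. Since $E>2e$, the
gate strictly prefers cell~1 in the first case and cell~0 in the second. Thus an
OR gate sends the disjunction of its inputs. A SPLIT gate sends a copy of its
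input from cell~1 and the negation of its input from cell~0.

\emph{Reduction.} Let $F$ be a 3-CNF formula. For each variable, take a SPLIT
gate whose copy is wired to its own input. This loop has two consistent states,
and the other output supplies the value of the variable. SPLIT gates provide
fan-out and negation, so an acyclic network of $O(|F|)$ further gates computes
$F$. As usual in such reductions (compare~\cite{DT}), we finish with a part that
is unstable unless $F$ holds. One OR gate and one SPLIT gate impose
\[
z=\neg(z\vee F),
\]
which has one solution if $F$ is true and none if $F$ is false.

Place all cells one after another, with fixed BSs at their ends. Close them into
a ring, or add a piece of empty road on each side to obtain a segment. The two
sites of each movable BS lie in different cells. A profile is an NE exactly when
all movable BSs follow the preferences described above. Hence the equilibria are
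strict and correspond bijectively to the satisfying assignments of $F$.

These preferences are a finite list of strict inequalities involving finitely
many types of cell, and the list does not depend on $F$. Since $G$ is continuous,
all distances can be made rational without violating any of them. The reduction
is then polynomial, and the sites lie on a fixed grid. Let $\gamma$ be the least
margin in the list. If $F$ is unsatisfiable, then in every profile some BS goes
against its preference and can gain at least $\gamma$.
\end{proof}

\begin{corollary}
An admissible law guarantees an NE in every site game on a ring if and only if it
is exceptional.
\end{corollary}

The same dichotomy governs the dynamics. For exceptional laws on a ring,
sequential best responses stop at an NE, provided that a BS stays in place when
it cannot gain. For the other admissible laws there are site sets on which no
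procedure can end at a pure NE, including the reinforcement learning algorithm
used in~\cite{MLK}.

\section{Comparing roads and exponents}
\label{sec:comp}

\subsection{Ring and segment}
\label{sec:seg}

Even an exceptional law gives some gain at the end of a road.

\begin{lemma}
\label{lem:end}
Let $f$ be exceptional. If the cell $C_2$ may be bounded by an end of the segment
in place of a fixed BS, the conclusion of Lemma~\ref{lem:wire} holds with gain
greater than $1$.
\end{lemma}

Appendix~\ref{app:end} contains the proof.

\begin{theorem}
For every admissible law, some site game on a segment with at most two sites per
BS has no NE.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:hard} we may assume that $f$ is exceptional. Take one wire
from Lemma~\ref{lem:end} with offsets below $\delta$. Let a single cell of shape
$(p,p)$, with a side site at each end, serve as both $C_0$ and $C_{2n+1}$. Give
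its central site to a BS whose other site is alone in a further cell and has
utility $2G(p)-(e_0+e_{2n+1})/2$. Since $e_{2n+1}>e_0$, this BS prefers $C_0$
exactly when the last side site is free. The wire occupies that site exactly when
the BS is in $C_0$. So no profile is an NE.
\end{proof}

\subsection{Low antennas}
\label{sec:low}

For $\varepsilon>0$, the wires above may use distances much smaller than
$\varepsilon$. We now exclude such distances. Call a site game \emph{$M$-sparse}
if any two sites are at least $M\varepsilon$ apart. For large $M$ every utility
is close to $2G(\infty)$, so we measure performance by the \emph{loss}
$2G(\infty)-u(a,b)$. A \emph{$\rho$-equilibrium} is a profile in which no BS can
divide its loss by more than $\rho$.

\begin{theorem}
Consider the law $f_{\alpha,\varepsilon}$ with $\varepsilon>0$, and fix $M>0$.
\begin{itemize}
\item[(i)] If $\alpha=2$, every $M$-sparse site game on a ring has a
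$(1+4/M^2)$-equilibrium.
\item[(ii)] If $\alpha>2$, there is $\rho>1$, depending only on $\alpha$, such
that it is NP-hard to distinguish $M$-sparse site games with an NE from those
with no $\rho$-equilibrium. This holds on a ring and on a segment.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $g\ge M\varepsilon$,
\[
\frac{2/g}{1+4/M^2}\le\int_{g/2}^\infty\frac{dr}{r^2+\varepsilon^2}\le\frac2g .
\]
An NE for $f_{2,0}$, which exists by Theorem~\ref{th:exi}, is therefore a
$(1+4/M^2)$-equilibrium.

(ii) Take the games of Theorem~\ref{th:hard} for $f_{\alpha,0}$. Their
preferences consist of finitely many strict comparisons of positive losses.
Choose $\rho>1$ smaller than all the corresponding ratios. Multiply all distances
by an integer $N$. For the law $f_{\alpha,\varepsilon}$,
\[
N^{\alpha-1}\bigl(G(\infty)-G(Ng)\bigr)
=\int_{g/2}^\infty\Bigl(r^2+\frac{\varepsilon^2}{N^2}\Bigr)^{-\alpha/2}dr
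\;\longrightarrow\;\int_{g/2}^\infty r^{-\alpha}\,dr .
\]
For $N$ large, independently of the formula, the games are $M$-sparse and every
comparison holds with ratio greater than $\rho$.
\end{proof}

\section{Conclusion and perspectives}
\label{sec:concl}

With ordered sites, an equilibrium exists whatever the attenuation. With
interleaved sites and an admissible law, the guarantee survives on a ring only
for the exceptional laws, and on a segment not at all. Three questions remain.
The constructions use station-specific sites and fixed BSs, so they do not settle
the case of one site set shared by all BSs. Laws with
$\liminf_{r\to0}rf(r)>0$ that fail the regularity conditions of
Definition~\ref{def:adm} are not classified. Finally, for exceptional laws we
have not determined the complexity of finding an NE on a ring, or of deciding
existence on a segment.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:pot}}
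\label{app:pot}

We have $Ag+Bg^2=g(A+Bg)$ and
\[
A\sinh2\nu g+B(\cosh2\nu g-1)=2\sinh\nu g\,(A\cosh\nu g+B\sinh\nu g).
\]
Hence $h=1/(sq)$, where $s$ and $q$ solve $z''=\nu^2z$ for some $\nu\ge0$, both
are positive on $(0,\infty)$, and $s(0)=0$, $s'(0)=1$. Choose $\varphi$ with
$\varphi''=-1/q^2$.

The function $x\mapsto q(x)\int_b^xq^{-2}$ solves the same differential equation.
It vanishes at $b$ and has derivative $1/q(b)$ there, so it equals $s(x-b)/q(b)$.
For $\Delta(a,b)=\varphi(a)+\varphi(b)-\varphi(a+b)$ this gives
\[
\frac{\partial\Delta}{\partial b}=\int_b^{a+b}q^{-2}
=\frac{s(a)}{q(b)q(a+b)}=\frac{s(a)s(b)}{q(a+b)}\,h(b).
\]
By symmetry, $\partial\Delta/\partial a$ is the same positive multiple of $h(a)$.
The coordinates $(G(a),G(b))$ range over a convex set, and in these coordinates
the gradient of $\Delta$ is a positive multiple of $(1,1)$. So $\Delta$ is a
strictly increasing function of $G(a)+G(b)$. \qed

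\subsection{Proof of Lemma~\ref{lem:wire}}
\label{app:wire}

\paragraph{Sufficient conditions.}
Let $g^*=\sup\{g:h(g)>0\}$, so that $G$ is strictly increasing on $(0,g^*)$. Fix
shapes $S_j=(a_j,b_j)$ with $a_j+b_j<g^*$, and let all offsets tend to $0$ along
some sequence. We claim that the following conditions give working wires.
\begin{itemize}
\item[(M)] For $0\le i\le n$, the difference $G(c_{2i+1})-G(c_{2i})$ tends to a
number $\sigma_i$ with
\[
G(b_{2i})<\sigma_i+G(b_{2i+1}),\qquad
\sigma_i+G(a_{2i+1}+b_{2i+1})<G(a_{2i}+b_{2i}).
\]
\item[(R)] For $1\le i\le n$, we have $u(S_{2i-1})=u(S_{2i})$ and
$e_{2i}<e_{2i-1}$.
\end{itemize}

For repeater $i$, let $v=u(S_{2i})$, and shorten $a_{2i}$ so that $G(a_{2i})$
drops by $(e_{2i-1}-e_{2i})/2$. This changes $a_{2i}$ by $o(1)$. In $C_{2i-1}$
the repeater receives $v-e_{2i-1}$ if the side site is occupied and $v$
otherwise. In $C_{2i}$ it receives one of the values $v-(e_{2i-1}\pm e_{2i})/2$,
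both of which lie strictly between these two. It therefore has the required
preference.

At the side site of $C_j$, a messenger receives
\begin{equation}
G(c_j)+G(b_j)+o(1)\quad\text{or}\quad G(c_j)+G(a_j+b_j)+o(1),
\label{eq:side}
\end{equation}
according as the central site is occupied or free. By (M), both values for
$C_{2i+1}$ eventually lie strictly between the two values for $C_{2i}$. This is
the required preference. The margins are bounded away from zero, so the
preference persists when $a_0$ and $a_{2n+1}$ vary in a small fixed interval
$[p-\delta,p]$.

It remains to satisfy (M) and (R) with gain greater than $2$.

\paragraph{Mild laws.}
Since $f$ is not a step law, $G$ is not affine on $(0,g^*)$. A concave function
that meets a chord at its midpoint is affine along that chord. So there are
$0<\xi_0<p<g^*/2$ with $G(\xi_0)+G(2p-\xi_0)<2G(p)$. By continuity, choose
$\ell\in(2p,g^*)$ with
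\[
G(\xi_0)+G(\ell-\xi_0)<2G(p).
\]
For small $\eta>0$, the shape $S_1=(p-2\eta,p+\eta)$ satisfies
\[
G(\xi_0)+G(\ell-\xi_0)<u(S_1)<G(p)+G(\ell-p).
\]
Hence there is $\xi\in(\xi_0,p)$ such that $S_2=(\ell-\xi,\xi)$ has
$u(S_2)=u(S_1)$. Take $n=1$ and $S_0=S_3=(p,p)$.

Let $t\to0$ along a sequence on which $th(t)\to0$, and put
\[
c_0=c_1=Nt,\qquad c_2=t,\qquad c_3=N^2t,
\]
with $N>1$ fixed. By concavity, $0\le G(N^2t)-G(t)\le N^2th(t)\to0$, so
$\sigma_0=\sigma_1=0$. Condition (M) follows from
\[
[p+\eta,2p-\eta]\subset(p,2p),\qquad [p,2p]\subset(\xi,\ell).
\]
Each ratio $e_j/c_j$ tends to the left derivative of $G$ at $b_j$, which is
positive and finite. For $N$ large we thus have $e_2<e_1$ and $e_3>2e_0$ for all
small $t$ in the sequence.

\paragraph{Singular laws: computing the gain.}
Let $\kappa=\lim_{g\to0}gh(g)\in(0,\infty]$, with the convention $1/\infty=0$.
Here $g^*=\infty$ and $G(0+)=-\infty$. Define
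\[
D(a,b)=G(a+b)-G(b),\qquad \theta(b)=\ln h(b)-G(b)/\kappa ,
\]
and write $\theta(S)=\theta(b)$ for a shape $S=(a,b)$. Suppose that the shapes
satisfy
\begin{equation}
u(S_{2i-1})=u(S_{2i})\quad(1\le i\le n),\qquad
D(S_{2i+1})<D(S_{2i})\quad(0\le i\le n),
\label{eq:chain}
\end{equation}
and put
\[
\Gamma=\sum_{i=0}^n\bigl(\theta(S_{2i+1})-\theta(S_{2i})\bigr).
\]
We show that the gain can be made to exceed any number below $e^\Gamma$.

Fix $\eta\in(0,1)$ smaller than every difference $D(S_{2i})-D(S_{2i+1})$.
Starting from $c_0=t$, define the offsets successively by
\[
G(c_{2i+1})-G(c_{2i})=\sigma_i:=G(b_{2i})-G(b_{2i+1})+\eta,
\qquad e_{2i}=(1-\eta)e_{2i-1}.
\]
For small $t$ these equations have solutions, and they tend to $0$ with $t$.
Conditions (M) and (R) hold by construction. Since
\[
\sigma_i=\int_{c_{2i}}^{c_{2i+1}}gh(g)\,\frac{dg}g ,
\]
we have $\ln(c_{2i+1}/c_{2i})\to\sigma_i/\kappa$. Together with
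$e_j\sim c_jh(b_j)$, this gives
\[
\ln\frac{e_{2i+1}}{e_{2i}}\longrightarrow
\theta(S_{2i+1})-\theta(S_{2i})+\frac\eta\kappa .
\]
The gain therefore tends to a limit of at least $(1-\eta)^ne^\Gamma$, and $\eta$
can be arbitrarily small.

\paragraph{Singular laws: amplification around a rectangle.}
The Jacobian determinant of $(a,b)\mapsto(u,D)$ is
\[
h(a)\bigl(h(a+b)-h(b)\bigr)-h(b)h(a+b)<0 .
\]
For each $p>0$, this map thus sends a neighborhood of $(p,p)$ diffeomorphically
onto an open rectangle. Let $Q_0=(p,p)$ have coordinates $(u_0,D_0)$. For any
$(u_1,D_1)$ in the rectangle, let $Q_1,Q_2,Q_3$ be the shapes with coordinates
$(u_1,D_0)$, $(u_1,D_1)$, $(u_0,D_1)$, and set
\[
\omega=\theta(Q_1)-\theta(Q_0)+\theta(Q_3)-\theta(Q_2).
\]

Suppose that $\omega\ne0$ for some $p$ and some $(u_1,D_1)$. List the block
$Q_0,Q_1,Q_2,Q_3$ a total of $m$ times, and append $Q_0,Q_0$. This sequence
begins and ends at $(p,p)$. It satisfies~\eqref{eq:chain} with equalities in
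place of the inequalities, and it has $\Gamma=m\omega$. The reversed sequence has
the same properties with $\Gamma=-m\omega$. Choose $m$ and the direction so that
$\Gamma>\ln2$.

For $1\le i\le n$, now decrease $D(S_{2i-1})$ slightly and increase $D(S_{2i})$
slightly, keeping their $u$-coordinates. Then~\eqref{eq:chain} holds and still
$\Gamma>\ln2$, which gives the required wires.

\paragraph{Singular laws: the case without amplification.}
Suppose instead that $\omega$ always vanishes. We show that $f$ is then
exceptional, contrary to the hypothesis. Near each point $(p,p)$, the identity
$\omega=0$ says that
\[
\theta(b)=w(u(a,b))+\psi(D(a,b))
\]
for some smooth functions $w$ and $\psi$. Differentiating in $a$ and in $b$
gives
\[
0=w'h(a)+\psi'h(a+b),\qquad
\theta'(b)=w'h(b)+\psi'\bigl(h(a+b)-h(b)\bigr).
\]
Eliminating $\psi'$, we obtain
\[
\theta'(b)=w'(u(a,b))\Bigl(h(b)-h(a)+\frac{h(a)h(b)}{h(a+b)}\Bigr).
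\]
Exchange $a$ and $b$ and subtract. Since $u$ is symmetric,
\begin{equation}
\theta'(b)-\theta'(a)=2w'(u(a,b))\bigl(h(b)-h(a)\bigr).
\label{eq:fe}
\end{equation}

Define a smooth function $P$ on the range of $G$ by $P(G(g))=h(g)$. Then
$P'(G)=h'/h<0$ and $\theta'=P'(G)-P(G)/\kappa$. Put $x=G(p)$, and take
$G(a)=x-\tau$ and $G(b)=x+\tau$ in~\eqref{eq:fe}. For small $\tau$,
\[
P'(x+\tau)-P'(x-\tau)=\mu\bigl(P(x+\tau)-P(x-\tau)\bigr),
\]
where $\mu=2w'(2x)+1/\kappa$ does not depend on $\tau$. The terms of orders
$\tau$ and $\tau^3$ give $P''(x)=\mu P'(x)$ and $P''''(x)=\mu P'''(x)$. Hence
$(P'''/P')'(x)=0$.

As $p$ was arbitrary, $P'''=k_0P'$ on the whole range of $G$, for a constant
$k_0$. Integrating twice gives constants $k_1,k_2$ with
\[
(P')^2=k_0P^2+2k_1P+k_2 .
\]
The function $y=1/h$ satisfies $y'=-P'(G)/P(G)>0$. Therefore
$(y')^2=k_0+2k_1y+k_2y^2$, and differentiating gives
\[
y''=k_1+k_2y .
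\]
We have $y(0+)=0$ because $\kappa>0$. If $k_2<0$, then $y$ is periodic, which
contradicts $y'>0$ on $(0,\infty)$. If $k_2=0$, then $y(g)=Ag+Bg^2$. If
$k_2=\lambda^2>0$, then $y(g)=A\sinh\lambda g+B(\cosh\lambda g-1)$. So $f$ has
the form~\eqref{eq:exc}. \qed

\subsection{Proof of Lemma~\ref{lem:end}}
\label{app:end}

Remove the fixed BS at the $a$-end of $C_2$, and let the road end at distance
$a_2/2$ from the central site. The utility of that site is unchanged. When it is
free, the side site is the outermost one, so its utility in~\eqref{eq:side}
becomes $G(c_2)+G(a_2+2b_2)+o(1)$. The conditions of Appendix~\ref{app:wire}
therefore apply with one change: for $i=1$, the term $G(a_2+b_2)$ in (M) is
replaced by $G(a_2+2b_2)$.

For a step law, choose $p$ with $3p<g^*$, and take $n=1$ and
\[
S_0=S_3=(p,p),\qquad S_1=(p/2,\,5p/4),\qquad S_2=(5p/4,\,p/2).
\]
Then $u(S_1)=u(S_2)$. Use the same offsets as for mild laws. Condition (M) holds
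because $[5p/4,7p/4]\subset(p,2p)$ and $[p,2p]\subset(p/2,9p/4)$. For $N$ large,
(R) holds and the gain exceeds $1$.

A law of the form~\eqref{eq:exc} is singular, so the computation of the gain
applies, with $D(S_2)$ replaced by $G(a_2+2b_2)-G(b_2)$. Fix $p>0$, take $n=2$,
and let $S_0=S_2=S_5=(p,p)$. Choose $S_1$, $S_3$ and $S_4$ on the curve
$u=2G(p)$ as follows. First choose $S_3$ with $b_3<p$, so close to $(p,p)$ that
$D(S_3)<G(3p)-G(p)$. Then choose $S_1$ and $S_4$ with
\[
D(S_1)<D(p,p)<D(S_4).
\]
The modified conditions~\eqref{eq:chain} hold. As $S_1$ and $S_4$ approach
$(p,p)$, the sum $\Gamma$ tends to $\theta(b_3)-\theta(p)$. This is positive
because $\theta$ is strictly decreasing. Hence the gain can be made greater
than~$1$. \qed

\end{document}
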